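\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Accelerated parallel Dykstra splitting]{Accelerating parallel Dykstra
splitting with overlapping blocks and unbounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parallel Dykstra splitting minimizes a sum of closed convex functions and a
strongly convex function $g$ by dividing $g$ into copies. We add a momentum step
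that needs no central controller. For feasible problems in a Hilbert space with
$g$ finite valued, the modified algorithm converges to the primal minimizer with
no constraint qualification and no growth condition on the dual variables. Blocks
may overlap, any inner solver that improves the dual objective may be used, and
delays may be unbounded. The schedule only has to keep visiting every function and
keep connecting the copies. If a dual minimizer exists, then after $n$ rounds the
dual gap is $O(1/n^{2})$ and the primal error is $O(1/n)$, with constants that do
not depend on the delays. The proof rests on one observation: a round of block
minimizations, in any order, acts as a gradient step, and the gradient is read off
from the first visit to each function.
\end{abstract}

\maketitle
\tableofcontents{}

\section{Introduction}

Throughout, $X$ is a real Hilbert space of any dimension. We study
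\begin{equation}
(P1)\qquad\alpha:=\min_{x\in X}\ \sum_{i=1}^{r}h_{i}(x)+g(x)
\end{equation}
for proper closed convex $h_{1},\dots,h_{r},g:X\to\R\cup\{\infty\}$, with $g$
strongly convex or at least uniformly convex. We write its Fenchel dual as a
minimization:
\begin{equation}
(D1)\qquad\inf_{z\in X^{r}}\ \sum_{i=1}^{r}h_{i}^{*}(z_{i})
+g^{*}\Big(-\sum_{i=1}^{r}z_{i}\Big).
\end{equation}

If $g=\frac{1}{2}\|\cdot-x_{0}\|^{2}$ and the $h_{i}$ are indicator functions,
cyclic block coordinate minimization (BCM) on $(D1)$ is Dykstra's algorithm
\cite{Dyk83,Han88,GM89}. Its primal iterates converge whether or not $(D1)$ has
a minimizer \cite{BD86}. Noncyclic orders are studied in \cite{HD97},
nonquadratic $g$ in \cite{BL00}, and general $h_{i}$ in \cite{Pan17b}.

Pang \cite{Pan17a} parallelized the method by writing $g$ as a sum of multiples
of itself. Groups of agents that hold different copies of $g$ can then work at
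the same time, and nobody has to form a global average. The convergence theorem
\cite[Theorem 4.5]{Pan17a} is for quadratic $g$ in finite dimensions and rounds of
a fixed length $\bar{w}$. It also assumes that the dual iterates have size
$O(\sqrt{n})$. This is a hypothesis on the trajectory, and it is not verified
there for blocks with several general functions or for general inner solvers
\cite[Remark 4.6]{Pan17a}. No rate is given, and accelerated proximal methods are
mentioned as an alternative for settings where central averaging is cheap. For
related Dykstra-type and dual ascent methods, including distributed ones, see
\cite{Pan18a,Pan18b,BAG21,WP23}. In \cite{Pan17b}, the dual gap is shown to be
$O(1/n)$ if a dual minimizer exists and the multipliers are kept bounded.

The accelerated block methods that we know of prescribe how the work is done.
FISTA \cite{BT09} on $(D1)$ updates all blocks from a common point. Chambolle and
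Pock \cite{CP15} accelerate alternating minimization for Dykstra-type problems
with two blocks. With more blocks, one can sample them at random \cite{FR15}, or
replace the block minimizations by extrapolated dual averaging steps in cyclic
order \cite{LSD23}. For smooth unconstrained problems one can also use cyclic
\cite{BT13} or greedy \cite{GDTG21} block steps together with full gradients.
Accelerated methods on time-varying networks are known for smooth functions
\cite{KSRRG21} and for Lipschitz functions \cite{KBGF24}, again with a prescribed
pattern of oracle calls.

\subsection{Contributions of this paper}

We show that acceleration is compatible with the freedom of scheduling in
\cite{Pan17a}, and that it makes the growth condition unnecessary.
\begin{enumerate}
\item A round of block minimizations satisfies the basic inequality of a proximal
gradient step, whatever the order, repetitions and overlaps of the blocks
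(Lemma \ref{lem:round}). This gives $O(1/n^{2})$ versions of the cyclic Dykstra
algorithm for any number of functions, and of exact BCM for composite convex
problems in any order with rounds of bounded length (Section \ref{sec:subcase}).
These rates are for the case where the problem solved by BCM has a minimizer.
\item For the parallel framework, we give a momentum step that uses only the
communication already present in the schedule. If $(P1)$ is feasible, $g$ is
uniformly convex and the rounds satisfy a connectivity condition (Assumption
\ref{assu:K}), then the primal iterates converge in norm. No constraint
qualification or growth condition is needed. For strongly convex $g$ we bound the
dual gap explicitly, and the bound is $O(1/n^{2})$ if a dual minimizer exists
(Theorem \ref{thm:main}).
\item The schedules of \cite[Theorem 4.5]{Pan17a} satisfy the connectivity
condition. If $g$ is finite valued, then splitting $g$ once more enforces it for
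every schedule that keeps visiting all functions and connecting all copies. No
agent waits, and the constants do not depend on the delays (Theorem
\ref{thm:fair}).
\item The dependence of our bound on $n$ is optimal in the worst case, already for
two sets and one projection onto each per round, among methods that combine
projections linearly (Proposition \ref{prop:lower}).
\end{enumerate}
These results concern the algorithm with momentum. We claim nothing new about the
unmodified iteration, and we have not optimized the dependence on the number of
agents.

The new ingredients are Lemma \ref{lem:round} and the reserve copies of Subsection
\ref{sub:fair}. The passage from an inequality like that of Lemma \ref{lem:round}
to an accelerated rate is Nesterov's technique \cite{Nes04}; see also
\cite{MS13}. We replace a global average by error feedback, as is done in
\cite{KSRRG21}, and Lemma \ref{lem:mix} follows the sorting argument of
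\cite{NOOT09}.

\section{Algorithm description}

The following assumption is in force unless we say otherwise.

\begin{assumption}\label{assu:data}
(A) The problem $(P1)$ is feasible, that is, $\alpha<\infty$.

(B) There is $\psi:[0,\infty)\to[0,\infty)$, with $\psi(0)=0$ and with
$\psi(s)/s^{2}$ positive and nondecreasing for $s>0$, such that for all
$x,x'\in X$ and $t\in(0,1)$,
\[
g((1-t)x+tx')+t(1-t)\psi(\|x-x'\|)\leq(1-t)g(x)+tg(x').
\]
\end{assumption}

If $g$ is $\mu$-strongly convex, we take $\psi(s)=\mu s^{2}/2$. Every uniformly
convex $g$ satisfies (B). Indeed, its exact modulus $\rho$ has $\rho(s)/s^{2}$
nondecreasing \cite[Proposition 3.5.1]{Zal02}, and we can take
$\psi(s)=\min\{\rho(s),s^{2}\}$. Letting $t\searrow0$ in (B) gives
\begin{equation}\label{eq:uc}
g(x')\geq g(x)+\ip{w}{x'-x}+\psi(\|x'-x\|)\quad\mbox{for all }w\in\partial g(x).
\end{equation}
So $g$ grows at least quadratically, and each $w\in X$ lies in $\partial g(x)$ for
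exactly one $x$. Thus $g^{*}$ is finite and G\^{a}teaux differentiable, and this
$x$ is $\nabla g^{*}(w)$.

Let $m\geq1$, $N=r+m$, $I=\{1,\dots,r\}$ and $J=\{r+1,\dots,N\}$. Following
\cite{Pan17a}, choose positive weights $\{\lambda_{j}\}_{j\in J}$ with sum $1$ and
put $h_{j}=\lambda_{j}g$ for $j\in J$. We call the indices in $I$ \emph{functions}
and those in $J$ \emph{copies}. (The copy with weight $\lambda_{0}$ in
\cite{Pan17a} is here one of the $m$ copies, with its own dual variable.) The dual
problem becomes
\begin{equation}
(D2)\qquad\inf_{z\in Z}\ D(z):=\sum_{i=1}^{N}h_{i}^{*}(z_{i}),\qquad
Z:=\Big\{z\in X^{N}:\sum_{i=1}^{N}z_{i}=0\Big\}.
\end{equation}
We give $X^{N}$ the product inner product. The \emph{position} of a copy $j$ is
$x_{j}(z):=\nabla g^{*}(z_{j}/\lambda_{j})$. It is the only point $x$ with
$z_{j}\in\partial h_{j}(x)$.

The next result is standard. We prove it to make clear that it uses no constraint
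qualification.

\begin{prop}\label{prop:duality}
(No duality gap) Problem $(P1)$ has a unique minimizer $x^{*}$, and
$\inf_{Z}D=-\alpha$. For all $z\in Z$,
\begin{equation}\label{eq:gap}
\sum_{j\in J}\lambda_{j}\psi(\|x_{j}(z)-x^{*}\|)\leq D(z)+\alpha.
\end{equation}
\end{prop}

\begin{proof}
For $b\in X^{r}$, let $\varphi(b)=\inf_{x}[g(x)+\sum_{i\in I}h_{i}(x+b_{i})]$.
This function is convex. Each $h_{i}$ has a continuous affine minorant, so the
bracket grows quadratically in $x$, uniformly for bounded $b$. By weak compactness
and weak lower semicontinuity, the infimum is attained when it is not $\infty$,
and $\varphi$ is proper and lower semicontinuous. Thus $x^{*}$ exists, and it is
unique by (B). The Fenchel--Moreau theorem gives
$\alpha=\varphi(0)=-\inf\varphi^{*}$, and $\varphi^{*}$ is the objective of
$(D1)$. Extending a point of $X^{r}$ by $z_{j}=-\lambda_{j}\sum_{i\in I}z_{i}$
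gives a point of $Z$ with the same objective value. So $\inf_{Z}D\leq-\alpha$.

For $z\in Z$ we have
\[
D(z)+\alpha=\sum_{i=1}^{N}\big[h_{i}(x^{*})+h_{i}^{*}(z_{i})-\ip{z_{i}}{x^{*}}\big].
\]
Every term is nonnegative, and by \eqref{eq:uc} the term of a copy $j$ is at least
$\lambda_{j}\psi(\|x_{j}(z)-x^{*}\|)$. This gives \eqref{eq:gap} and
$\inf_{Z}D\geq-\alpha$.
\end{proof}

\begin{defn}\label{def:steps}
(Steps and rounds) A \emph{step} on $S\subset\{1,\dots,N\}$ replaces
$\{z_{i}\}_{i\in S}$ by vectors $\{z_{i}^{+}\}_{i\in S}$ with the same sum, and
leaves the other components alone. Each step is declared to be of one of two
kinds.
\begin{itemize}
\item In an \emph{exact step}, $S$ contains a copy, and there is an $x\in X$ with
$z_{i}^{+}\in\partial h_{i}(x)$ for all $i\in S$. We call $x$ the \emph{point} of
the step.
\item In a \emph{free step}, we only require
$\sum_{i\in S}h_{i}^{*}(z_{i}^{+})\leq\sum_{i\in S}h_{i}^{*}(z_{i})$.
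\end{itemize}
A \emph{round} is a finite sequence of steps such that every function belongs to
some step, and the first step containing it is exact. The \emph{entry point}
$p_{i}$ of a function $i$ is the point of that first step. The entry point $p_{j}$
of a copy $j$ is its position at the start of the round.
\end{defn}

If $S$ contains a copy, the exact steps on $S$ are the minimizers of
$\sum_{i\in S}h_{i}^{*}(z_{i}^{+})$ subject to the sum constraint. To see this,
eliminate the variable of a copy and use the differentiability of $g^{*}$. So the
outer and inner minimizations of \cite{Pan17a} are exact steps, and its general
inner update is a free step. Steps on disjoint sets can run in parallel, and we
list them in any order.

Two exact steps are especially simple. Let $Q\subset J$ be nonempty, let
$\lambda_{Q}=\sum_{j\in Q}\lambda_{j}$, and let $s$ be the sum to be preserved. On
$Q$ itself, $z_{j}^{+}=\lambda_{j}s/\lambda_{Q}$ is an exact step. On
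$Q\cup\{i\}$ with $i\in I$, one performs the proximal operation
\begin{equation}\label{eq:prox}
x=\arg\min_{x'}\ h_{i}(x')+\lambda_{Q}g(x')-\ip{s}{x'}.
\end{equation}
If $g$ is finite valued, it is continuous, and the sum rule gives
$s=z_{i}^{+}+\lambda_{Q}w$ with $z_{i}^{+}\in\partial h_{i}(x)$ and
$w\in\partial g(x)$. Setting $z_{j}^{+}=\lambda_{j}w$ for $j\in Q$ completes an
exact step.

\begin{alg}\label{alg:main}
(Accelerated parallel Dykstra splitting) Let $a_{1},a_{2},\dots$ be positive
numbers, let $A_{0}=0$ and let $A_{n}=a_{1}+\cdots+a_{n}$.

\smallskip
\noindent 01\quad Take $z^{0}\in Z$, for example $z^{0}=0$. Put $v^{0}=z^{0}$ and
$c^{0}=0\in X^{N}$.

\noindent 02\quad For $n=1,2,\dots$

\noindent 03\qquad Each $i$ sets
$y_{i}^{n}=(A_{n-1}z_{i}^{n-1}+a_{n}v_{i}^{n-1})/A_{n}$ and
$\tilde{c}_{i}=c_{i}^{n-1}$.

\noindent 04\qquad Run any round from $y^{n}$. Call its result $z^{n}$ and its
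entry points $p^{n}\in X^{N}$.

\noindent\phantom{04}\qquad In each exact step, the members also replace their
$\tilde{c}_{i}$ by the mean over $S$.

\noindent 05\qquad Each $i$ sets $v_{i}^{n}=v_{i}^{n-1}+\tilde{c}_{i}-c_{i}^{n-1}$
and $c_{i}^{n}=\tilde{c}_{i}+a_{n}p_{i}^{n}$.

\noindent 06\quad End for
\end{alg}

The primal iterates are $x_{j}^{n}:=x_{j}(z^{n})$ for $j\in J$. Lines 3 and 5 need
no communication and no proximal operation of a function. Averaging preserves
sums, so $v^{n}$, $y^{n}$ and $z^{n}$ all lie in $Z$. Note that $D(y^{n})$ may be
infinite.

\subsection{A round acts as a gradient step}

The \emph{graph} of a round has a start vertex for each copy $j$, carrying the
point $p_{j}$, and a vertex for each exact step, carrying the point of that step.
For each exact step and each copy $j$ in it, we look at the previous step of the
round that contains $j$. If that step is exact, we join the two steps by an edge.
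If there is no such step, we join the current step to the start vertex of $j$. If
it is free, we add no edge. An edge $e$ obtained from $j$ has weight
$\lambda_{e}:=\lambda_{j}$, and its length $|e|$ is the distance between the
points at its ends. The \emph{energy} of the round is
\[
E:=\sum_{e}\lambda_{e}\psi(|e|).
\]

\begin{lem}\label{lem:round}
(First visit inequality) Suppose a round leads from $y$ to $z'$, with entry points
$p$ and energy $E$. Then $D(z')$ is finite, and
\begin{equation}\label{eq:round}
D(u)\geq D(z')+\ip{p}{u-y}+E\quad\mbox{for all }u\in X^{N}.
\end{equation}
\end{lem}

\begin{proof}
For every index $i$, the value $h_{i}(p_{i})$ is finite. So
$\ell_{i}:=\ip{p_{i}}{\cdot}-h_{i}(p_{i})$ is an affine minorant of $h_{i}^{*}$.
At any time in the round, with current dual variable $z$, let
\[
\Phi_{i}=\begin{cases}
\ell_{i}(z_{i}) & \mbox{if $i$ is a function that has not yet been in a step,}\\
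h_{i}^{*}(z_{i}) & \mbox{otherwise,}
\end{cases}
\]
and let $\Phi=\sum_{i=1}^{N}\Phi_{i}$. For a copy $j$ we have
$y_{j}\in\partial h_{j}(p_{j})$, so $h_{j}^{*}(y_{j})=\ell_{j}(y_{j})$. Hence
$\Phi$ starts at the finite value $\sum_{i}\ell_{i}(y_{i})$. It ends at $D(z')$.

All members of a free step are in the second case, so a free step does not
increase $\Phi$. Now take an exact step on $S$ with point $x$. For each $i\in S$,
the value of $\Phi_{i}$ before the step satisfies
\begin{equation}\label{eq:one-term}
\Phi_{i}\geq\ip{x}{z_{i}}-h_{i}(x)=h_{i}^{*}(z_{i}^{+})+\ip{x}{z_{i}-z_{i}^{+}}.
\end{equation}
If this is the first step of a function $i$, then $x=p_{i}$ and the inequality is
an equation. Otherwise it is the Fenchel inequality. The equation on the right
holds because $z_{i}^{+}\in\partial h_{i}(x)$. If $i$ is a copy, then
\eqref{eq:uc} lets us add $\lambda_{i}\psi(\|x-x_{i}(z)\|)$ to the right side.

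When we sum \eqref{eq:one-term} over $S$, the inner products on the right cancel.
So $\Phi$ drops by at least
\[
\sum_{j\in S\cap J}\lambda_{j}\psi(\|x-x_{j}(z)\|).
\]
Whenever $j$ gives an edge from this step to an earlier vertex, $x_{j}(z)$ is the
point at that vertex. Adding over the round gives
$\sum_{i}\ell_{i}(y_{i})\geq D(z')+E$. Finally,
\[
D(u)\geq\sum_{i}\ell_{i}(u_{i})=\sum_{i}\ell_{i}(y_{i})+\ip{p}{u-y}.\qedhere
\]
\end{proof}

The proofs in \cite{GM89,Pan17a} use the last visit to each function, which gives
a linearization at the end of the round. In \eqref{eq:round} the linearization is
at the start of the round, and we are free to choose that point. The distance
travelled by the dual variables during the round does not appear.

\begin{lem}\label{lem:sum}
(Adding up the rounds) Let $z^{0}$ and $v^{0},v^{1},\dots$ be any points of $Z$.
For $k\geq1$, suppose a round with entry points $p^{k}$ and energy $E_{k}$ leads
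from $y^{k}=(A_{k-1}z^{k-1}+a_{k}v^{k-1})/A_{k}$ to $z^{k}$. Then for all $u\in Z$
with $D(u)<\infty$,
\begin{equation}\label{eq:sum}
A_{n}\big(D(z^{n})-D(u)\big)\leq\sum_{k=1}^{n}
\big[a_{k}\ip{p^{k}}{v^{k-1}-u}-A_{k}E_{k}\big].
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:round} for round $k$ at $u$ with weight $a_{k}$, and at $z^{k-1}$
with weight $A_{k-1}$, omitting the latter if $k=1$. By the choice of $y^{k}$,
\[
a_{k}D(u)+A_{k-1}D(z^{k-1})\geq A_{k}D(z^{k})+a_{k}\ip{p^{k}}{u-v^{k-1}}+A_{k}E_{k}.
\]
Now sum over $k$.
\end{proof}

Neither lemma uses Assumption \ref{assu:data}(A). We combine them with the
following consequence of expanding squares. If $w^{k}=w^{k-1}-b^{k}$ in a Hilbert
space, then for every $u$,
\begin{equation}\label{eq:squares}
\sum_{k=1}^{n}\ip{b^{k}}{w^{k-1}-u}\leq\frac{1}{2}\|w^{0}-u\|^{2}
+\frac{1}{2}\sum_{k=1}^{n}\|b^{k}\|^{2}.
\end{equation}

\section{\label{sec:subcase}Dykstra's algorithm and BCM can be accelerated}

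With a single copy ($m=1$), the vectors $c^{n}$ can be replaced by a direct update
of $v^{n}$. We give two such updates. The first is for
$g=\frac{1}{2}\|\cdot-x_{0}\|^{2}$ and the cyclic order. Lines 4 to 6 below are an
ordinary sweep of Dykstra's algorithm.

\begin{alg}\label{alg:cyclic}
(Accelerated cyclic Dykstra splitting)

\smallskip
\noindent 01\quad Put $z_{i}^{0}=v_{i}^{0}=0$ for $i\in I$.

\noindent 02\quad For $n=1,2,\dots$

\noindent 03\qquad $y_{i}^{n}=\frac{n-1}{n+1}z_{i}^{n-1}+\frac{2}{n+1}v_{i}^{n-1}$
for $i\in I$, and $x^{n,0}=x_{0}-\sum_{i\in I}y_{i}^{n}$.

\noindent 04\qquad For $i=1,\dots,r$

\noindent 05\qquad\quad $x^{n,i}=\mathrm{prox}_{h_{i}}(x^{n,i-1}+y_{i}^{n})$ and
$z_{i}^{n}=x^{n,i-1}+y_{i}^{n}-x^{n,i}$.

\noindent 06\qquad End for

\noindent 07\qquad
$v_{i}^{n}=v_{i}^{n-1}+\frac{n}{2}(x^{n,i-1}-2x^{n,i}+x^{n,i+1})$ for $i\in I$,
where $x^{n,r+1}:=x^{n,r}$.

\noindent 08\quad End for
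\end{alg}

We view $z^{n}$, $v^{n}$ and $y^{n}$ as points of $Z$ by letting component $r+1$
be minus the sum of the others.

\begin{prop}\label{prop:cyclic}
(Rate for the cyclic order) Let $g=\frac{1}{2}\|\cdot-x_{0}\|^{2}$. For every
$u\in Z$, Algorithm \ref{alg:cyclic} satisfies
\[
\frac{1}{2}\|x^{n,r}-x^{*}\|^{2}\leq D(z^{n})+\alpha\leq D(u)+\alpha
+\frac{2}{n(n+1)}\sum_{l=1}^{r}\Big\|\sum_{i=l}^{r}u_{i}\Big\|^{2}.
\]
Thus $x^{n,r}\to x^{*}$, and $\|x^{n,r}-x^{*}\|=O(1/n)$ if $(D2)$ has a minimizer.
\end{prop}

\begin{proof}
Line 5 is an exact step on $\{i,r+1\}$ with point $x^{n,i}$. So each sweep is a
round with $p_{i}^{n}=x^{n,i}$ for $i\in I$ and $p_{r+1}^{n}=x^{n,0}$. Define
$\delta^{n}\in X^{r}$ by $\delta_{l}^{n}=x^{n,l}-x^{n,l-1}$, and define
$R:Z\to X^{r}$ by $(Ru)_{l}=\sum_{i=l}^{r}u_{i}$. Then
$E_{n}=\frac{1}{2}\|\delta^{n}\|^{2}$, and for $u\in Z$,
\[
\ip{p^{n}}{u}=\sum_{i\in I}\ip{x^{n,i}-x^{n,0}}{u_{i}}=\ip{\delta^{n}}{Ru}.
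\]
Take $a_{n}=n/2$, so that $A_{n}=n(n+1)/4\geq a_{n}^{2}$. Line 3 is then the
choice of $y^{n}$ in Lemma \ref{lem:sum}, and line 7 says that
$Rv^{n}=Rv^{n-1}-a_{n}\delta^{n}$. For $D(u)<\infty$ we get
\[
A_{n}\big(D(z^{n})-D(u)\big)\overset{\eqref{eq:sum},\eqref{eq:squares}}{\leq}
\frac{1}{2}\|Ru\|^{2}+\frac{1}{2}\sum_{k=1}^{n}(a_{k}^{2}-A_{k})\|\delta^{k}\|^{2}
\leq\frac{1}{2}\|Ru\|^{2}.
\]
Proposition \ref{prop:duality} gives the remaining statements.
\end{proof}

Since $g$ need not be quadratic, the same lemmas apply to composite problems in
general. Let $X=X_{1}\times\cdots\times X_{r}$ be a product of Hilbert spaces, and
let
\[
H(u)=f(u)+\sum_{i=1}^{r}\phi_{i}(u_{i}).
\]
Here $f$ is convex with $\beta$-Lipschitz gradient, $\beta>0$, and the $\phi_{i}$
are proper, closed and convex. A \emph{block minimization} on $S\subset I$ moves
to a minimizer of $f+\sum_{i\in S}\phi_{i}$ over the blocks in $S$. We assume that
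these minimizers exist. Assumption \ref{assu:data}(A) is not needed for the next
result.

\begin{prop}\label{prop:bcm}
(Accelerated BCM in any order) Let $u^{0}=v^{0}\in X$. For $n\geq1$, start from
$y^{n}=\frac{n-1}{n+1}u^{n-1}+\frac{2}{n+1}v^{n-1}$, and obtain $u^{n}$ by at most
$\bar{w}$ block minimizations on any sets that cover $I$. Let $y^{n,i}$ be the
iterate just after the first of these that involves $i$, and put
\[
\xi_{i}^{n}=\nabla_{i}f(y^{n})-\nabla_{i}f(y^{n,i}),\qquad
v^{n}=v^{n-1}-\frac{n}{2\bar{w}\beta}\,\xi^{n}.
\]
Then $H(u^{n})\leq H(u)+\frac{2\bar{w}\beta}{n(n+1)}\|u-u^{0}\|^{2}$ for all
$u\in X$.
\end{prop}

\begin{proof}
Let $g(x)=f^{*}(-x)$, which is $\frac{1}{\beta}$-strongly convex, and let
$h_{i}(x)=\phi_{i}^{*}(x_{i})$. For $u\in X$, let
$\hat{u}=(\iota_{1}u_{1},\dots,\iota_{r}u_{r},-u)\in Z$, where
$\iota_{i}:X_{i}\to X$ is the inclusion. Then $D(\hat{u})=H(u)$. By its optimality
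conditions, a block minimization on $S$ with result $u^{+}$ is an exact step on
$S\cup\{r+1\}$ with point $-\nabla f(u^{+})$. Hence
$p_{i}^{n}=-\nabla f(y^{n,i})$ for $i\in I$, $p_{r+1}^{n}=-\nabla f(y^{n})$, and
$\ip{p^{n}}{\hat{u}}=\ip{\xi^{n}}{u}$.

Let $\delta^{1},\delta^{2},\dots$ be the successive changes of $-\nabla f$ in
round $n$. Each $\xi_{i}^{n}$ is a partial sum of the $i$th blocks of these
vectors. So
$\|\xi^{n}\|^{2}\leq\bar{w}\sum_{t}\|\delta^{t}\|^{2}=2\bar{w}\beta E_{n}$. With
$a_{n}=n/(2\bar{w}\beta)$, we get
$\frac{1}{2}a_{n}^{2}\|\xi^{n}\|^{2}\leq A_{n}E_{n}$. Now \eqref{eq:sum} and
\eqref{eq:squares} give $A_{n}(H(u^{n})-H(u))\leq\frac{1}{2}\|u-u^{0}\|^{2}$.
\end{proof}

\section{Convergence}

We return to Algorithm \ref{alg:main} with any number of copies. In the graph of a
round, the \emph{entry vertex} of a copy is its start vertex, and the entry vertex
of a function is its first step. So the entry vertex of $i$ carries $p_{i}$.

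\begin{assumption}\label{assu:K}
There is an integer $K$ such that, in the graph of every round, any two entry
vertices are joined by a path with at most $K$ edges.
\end{assumption}

This condition involves only the schedule, and it does not limit the length of a
round. The schedules of \cite[Theorem 4.5]{Pan17a} satisfy it with $K=3\bar{w}$.
There all steps are exact, so the steps of each copy form a path of at most
$\bar{w}$ edges from its start vertex. By \cite[Assumption 4.2]{Pan17a}, each of
these paths meets the path of the copy with weight $\lambda_{0}$.

We put $\lambda=\min_{j\in J}\lambda_{j}$, and measure the difficulty of the
problem by
\begin{equation}\label{eq:Psi}
\Psi(t):=\inf_{u\in Z}\big[D(u)+\alpha+t\|u-z^{0}\|^{2}\big],\qquad t>0.
\end{equation}
By Proposition \ref{prop:duality}, we always have $\Psi(t)\to0$ as $t\searrow0$.
If $(D2)$ has a minimizer $z^{*}$, then $\Psi(t)\leq t\|z^{*}-z^{0}\|^{2}$.

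\subsection{Proof of convergence}

Let $\Pi$ be the orthogonal projection of $X^{N}$ onto $Z$. It subtracts the mean
from each component. The averaging in line 4 of Algorithm \ref{alg:main} maps
$c^{n-1}$ to $W_{n}c^{n-1}$, where $W_{n}$ is a doubly stochastic $N\times N$
matrix. In particular, $W_{n}$ commutes with $\Pi$.

\begin{lem}\label{lem:mix}
(Averaging in one round) Under Assumption \ref{assu:K}, we have
$\|W_{n}c\|\leq(1-N^{-2})\|c\|$ for all $c\in Z$.
\end{lem}

\begin{proof}
By expanding in an orthonormal basis, we may assume $X=\R$. Relabel the indices so
that $c_{1}\leq\cdots\leq c_{N}$, and let $\gamma_{l}=c_{l+1}-c_{l}$. Say that an
exact step crosses the cut $l$ if its set meets both $\{1,\dots,l\}$ and
$\{l+1,\dots,N\}$. Adjacent vertices of the graph have a copy in common, so by
Assumption \ref{assu:K} every cut $l\in\{1,\dots,N-1\}$ is crossed. Until cut $l$
is first crossed, the values on its left stay at most $c_{l}$, and those on its
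right stay at least $c_{l+1}$.

Suppose a step is the first to cross a nonempty set $\Gamma$ of cuts. Just before
this step, one of its members has a value at most $c_{\min\Gamma}$, and another
has a value at least $c_{\max\Gamma+1}$. These values differ by at least
$\sum_{l\in\Gamma}\gamma_{l}$. So averaging lowers the sum of squares by at least
$\frac{1}{2}\sum_{l\in\Gamma}\gamma_{l}^{2}$. No step raises the sum of squares.
Hence
\[
\|c\|^{2}-\|W_{n}c\|^{2}\geq\frac{1}{2}\sum_{l=1}^{N-1}\gamma_{l}^{2}
\geq\frac{(c_{N}-c_{1})^{2}}{2N}\geq\frac{2}{N^{2}}\|c\|^{2}.
\]
The last inequality holds because a vector with mean zero satisfies
$\|c\|^{2}\leq N(c_{N}-c_{1})^{2}/4$. Finally, $1-2N^{-2}\leq(1-N^{-2})^{2}$.
\end{proof}

\begin{thm}\label{thm:main}
(Convergence and rate) Suppose Assumption \ref{assu:data} holds, and consider any
run of Algorithm \ref{alg:main} that satisfies Assumption \ref{assu:K}.
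\begin{enumerate}
\item[(i)] Suppose $g$ is $\mu$-strongly convex. Let $L=KN^{3}/(\lambda\mu)$ and
$a_{n}=n/(2L)$. Then for all $n\geq1$,
\begin{equation}\label{eq:rate}
\frac{\mu}{2}\sum_{j\in J}\lambda_{j}\|x_{j}^{n}-x^{*}\|^{2}\leq D(z^{n})+\alpha
\leq\Psi\Big(\frac{2L}{n(n+1)}\Big).
\end{equation}
In particular, $x_{j}^{n}\to x^{*}$ in norm for every $j\in J$.
\item[(ii)] If in addition $(D2)$ has a minimizer $z^{*}$, then
\[
D(z^{n})+\alpha\leq\frac{2L\|z^{*}-z^{0}\|^{2}}{n^{2}}\quad\mbox{and}\quad
\|x_{j}^{n}-x^{*}\|\leq\frac{2}{n}\sqrt{\frac{L}{\lambda\mu}}\,\|z^{*}-z^{0}\|.
\]
\item[(iii)] For any $g$ as in Assumption \ref{assu:data}, the choice $a_{n}=1$
gives $D(z^{n})\to-\alpha$, and $x_{j}^{n}\to x^{*}$ in norm for every $j\in J$.
\end{enumerate}
\end{thm}

\begin{proof}
We first derive an estimate that holds for any positive $a_{n}$. Fix $u\in Z$ with
$D(u)<\infty$, and define
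\[
b^{k}=a_{k}\Pi p^{k},\qquad q^{k}=\Pi c^{k},\qquad
w^{k}=v^{k}-q^{k}=\Pi(v^{k}-c^{k}).
\]
Line 5 of Algorithm \ref{alg:main} gives
\begin{equation}\label{eq:recur}
w^{k}=w^{k-1}-b^{k}\quad\mbox{and}\quad q^{k}=W_{k}q^{k-1}+b^{k},
\end{equation}
with $w^{0}=z^{0}$ and $q^{0}=0$. By Lemma \ref{lem:mix},
$\|q^{k}\|\leq(1-N^{-2})\|q^{k-1}\|+\|b^{k}\|$. Taking Euclidean norms over
$k=1,\dots,n$ and rearranging, we get
\begin{equation}\label{eq:track}
\Big(\sum_{k=1}^{n}\|q^{k}\|^{2}\Big)^{1/2}\leq
N^{2}\Big(\sum_{k=1}^{n}\|b^{k}\|^{2}\Big)^{1/2}.
\end{equation}
Since $v^{k-1}-u\in Z$, we may replace $p^{k}$ by $\Pi p^{k}$ in \eqref{eq:sum}.
Then
\begin{eqnarray*}
\sum_{k=1}^{n}a_{k}\ip{p^{k}}{v^{k-1}-u}
&=&\sum_{k=1}^{n}\ip{b^{k}}{w^{k-1}-u}+\sum_{k=1}^{n}\ip{b^{k}}{q^{k-1}}\\
&\overset{\eqref{eq:squares},\eqref{eq:track}}{\leq}&
\frac{1}{2}\|u-z^{0}\|^{2}+\Big(N^{2}+\frac{1}{2}\Big)\sum_{k=1}^{n}\|b^{k}\|^{2}.
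\end{eqnarray*}
Let $d_{k}=\max_{i,i'}\|p_{i}^{k}-p_{i'}^{k}\|$. We have
\[
\|\Pi p^{k}\|^{2}=\frac{1}{N}\sum_{i<i'}\|p_{i}^{k}-p_{i'}^{k}\|^{2}
\leq\frac{N-1}{2}d_{k}^{2},
\]
and $(N^{2}+\frac{1}{2})(N-1)\leq N^{3}$. So \eqref{eq:sum} gives
\begin{equation}\label{eq:master}
A_{n}\big(D(z^{n})-D(u)\big)\leq\frac{1}{2}\|u-z^{0}\|^{2}+\sum_{k=1}^{n}\eta_{k},
\qquad\eta_{k}:=\frac{N^{3}}{2}a_{k}^{2}d_{k}^{2}-A_{k}E_{k}.
\end{equation}
By Assumption \ref{assu:K} and the triangle inequality, the graph of round $k$ has
a set of at most $K$ distinct edges whose lengths add up to at least $d_{k}$.

\textbf{Proof of (i):} The Cauchy--Schwarz inequality on these edges gives
\[
E_{k}\geq\frac{\lambda\mu}{2K}d_{k}^{2}=\frac{N^{3}}{2L}d_{k}^{2}.
\]
Also $A_{k}=k(k+1)/(4L)\geq La_{k}^{2}$. Hence $\eta_{k}\leq0$. Divide
\eqref{eq:master} by $A_{n}$, add $D(u)+\alpha$, and take the infimum over $u$.
This is the second inequality in \eqref{eq:rate}. The first is \eqref{eq:gap}.

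\textbf{Proof of (ii):} Use $\Psi(t)\leq t\|z^{*}-z^{0}\|^{2}$ in \eqref{eq:rate}.

\textbf{Proof of (iii):} Now $A_{k}=k$. Fix $\epsilon>0$. If $d_{k}<\epsilon$,
then $\eta_{k}\leq N^{3}\epsilon^{2}/2$. If $d_{k}\geq\epsilon$, we use an edge of
length at least $d_{k}/K$ and the monotonicity of $\psi(s)/s^{2}$ to get
\[
E_{k}\geq\lambda\psi(d_{k}/K)\geq\lambda\epsilon^{-2}\psi(\epsilon/K)\,d_{k}^{2}.
\]
In this case $\eta_{k}\leq0$ once $k$ exceeds a threshold that depends on
$\epsilon$ but not on $d_{k}$. Thus $\limsup_{k}\eta_{k}\leq0$. Dividing
\eqref{eq:master} by $n$ gives $\limsup_{n}D(z^{n})\leq D(u)$. Since $u$ is
arbitrary, Proposition \ref{prop:duality} gives $D(z^{n})\to-\alpha$ and
$\psi(\|x_{j}^{n}-x^{*}\|)\to0$. As $\psi$ is nondecreasing and positive away from
$0$, the proof is complete.
\end{proof}

\begin{rem}
(When $L$ is unknown) For strongly convex $g$, we have $\eta_{k}\leq0$ for all
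large $k$ whenever $a_{k}^{2}/A_{k}\to0$. So by \eqref{eq:master}, the choice
$a_{k}=k/\log(k+1)$ gives convergence without knowledge of $L$. If a dual
minimizer exists, the dual gap is then $O(n^{-2}\log n)$.
\end{rem}

\subsection{\label{sub:fair}Asynchronous computations satisfying Assumption
\ref{assu:K}}

In a very long round, a copy can drift far in many small moves of little total
energy. To deal with this, we split $g$ once more. Half of each copy is kept in
reserve and takes part in a bounded number of steps per round. A drift of the
other half then forces a long edge in the graph.

Start with a set $J_{0}$ of $m_{0}$ copies, and let $V=I\cup J_{0}$. A
\emph{schedule} is a sequence $T_{1},T_{2},\dots$ of subsets of $V$, called
\emph{meetings}. Each meeting contains a copy and at least one other index. An
\emph{epoch} is a finite stretch of consecutive meetings with two properties:
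\begin{itemize}
\item every function attends one of these meetings;
\item the graph on $J_{0}$ that joins two copies when they attend one of these
meetings together is connected.
\end{itemize}
The schedule is \emph{fair} if it can be cut into infinitely many epochs. Their
lengths are arbitrary, and the agents need not know where they end.

Halve the weight of each $j\in J_{0}$, and give the other half to a new copy $j'$,
its \emph{reserve}, which is stored with $j$. There are now $N=r+2m_{0}$ indices.
Each $i\in V$ keeps a counter $n_{i}$, and each $j\in J_{0}$ keeps a list
$B_{j}\subset V$. Initially $n_{i}=1$ and $B_{j}=\{j\}$, and all indices have
executed line 3 of Algorithm \ref{alg:main} for $n=1$.

To \emph{advance}, an index $i$ executes its own part of line 5 of Algorithm
\ref{alg:main} for round $n_{i}$, and then of line 3 for round $n_{i}+1$. It then
increases $n_{i}$ by one. A copy $j$ does the same for its reserve, and resets
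$B_{j}$ to $\{j\}$. As before, exact steps include the averaging of $\tilde{c}$.

\begin{alg}\label{alg:meet}
(Processing a meeting $T$)

\smallskip
\noindent 01\quad Let $n=\max_{i\in T}n_{i}$. Every $i\in T$ with $n_{i}<n$
advances.

\noindent 02\quad Let $Q=\{j,j':j\in T\cap J_{0}\}$ and
$B=T\cup\bigcup_{j\in T\cap J_{0}}B_{j}$.

\noindent 03\quad If $B_{j}\neq B$ for some $j\in T\cap J_{0}$, do an exact step
on $Q$.

\noindent 04\quad For each $i\in T\cap I$ not yet used in round $n$, do an exact
step on $Q\cup\{i\}$.

\noindent 05\quad Do any finite number of free steps on subsets of $T$.

\noindent 06\quad Set $B_{j}=B$ for all $j\in T\cap J_{0}$. If $B=V$, every
$i\in T$ advances.
\end{alg}

Line 5 is where the agents do whatever work they find useful. It may be a Dykstra
step, a joint minimization over several functions, or any inner solver whose
output preserves the sum and does not worsen the dual objective. No meeting is
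refused or postponed. Passing counters along with the messages is a familiar
device for distributed snapshots \cite{LY87}, and the reordering in the next proof
extends the one in \cite[Section 4.2]{Pan17a}.

\begin{thm}\label{thm:fair}
(Every fair schedule) Suppose Assumption \ref{assu:data} holds and $g$ is finite
valued. Process any fair schedule by Algorithm \ref{alg:meet}. Then:
\begin{enumerate}
\item[(i)] All the required steps exist, and every index has finished round $n$ by
the end of epoch $2m_{0}(n+1)$.
\item[(ii)] The computed values are those of a run of Algorithm \ref{alg:main}
that satisfies Assumption \ref{assu:K} with $K=N^{2}$.
\end{enumerate}
Hence Theorem \ref{thm:main} applies. If $g$ is $\mu$-strongly convex, it applies
with $L=N^{5}/(\lambda\mu)$, where $\lambda$ is the least weight after halving.
This constant does not depend on the schedule.
\end{thm}

\begin{proof}
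Call the number $n$ in line 1 the \emph{label} of the meeting and of its steps.

\textbf{Proof of (i):} The steps in lines 3 and 4 exist by the discussion around
\eqref{eq:prox}. By induction, every element of the set $B$ in a meeting with
label $n$ has attended a meeting with label $n$, possibly the current one. The
counter value $n+1$ first appears in line 6 with $B=V$. By then, every index has
attended a meeting with label $n$. So counters never differ by more than one, and
an index that advances from round $n$ already has its entry point for that round.

Suppose the largest counter is $n$ at the start of an epoch and stays $n$ for
$2m_{0}-1$ epochs. Some copy has counter $n$, since every meeting contains a copy.
In each epoch this value reaches at least one more copy, until all have it. So
after $m_{0}-1$ epochs all copies have counter $n$, and from then on the lists
only grow. After one more epoch, every element of $V$ is in some list. In each
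later epoch, each element reaches at least one more list, until it is in all of
them. So after a further $m_{0}-1$ epochs, every list equals $V$. But then line 6
has produced the counter $n+1$, which is a contradiction.

Thus the largest counter is at least $n+2$ after $2m_{0}(n+1)$ epochs, and all
counters are then at least $n+1$. In particular, each label occurs finitely often.

\textbf{Proof of (ii):} Each index takes part in steps in nondecreasing order of
their labels, and it advances between its steps with labels $n$ and $n+1$.
Operations on disjoint sets of indices commute. So we can sort the steps by label,
keeping the order within each label, and place the advances between consecutive
labels. This changes no computed value. By line 4, the steps with label $n$ form a
round. We have therefore obtained a run of Algorithm \ref{alg:main}.

We now show that the graph of round $n$ is connected. A reserve $j'$ is never in a
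free step, so the exact steps containing it form a path that begins at its start
vertex. Call this the path of $j$. Every exact step contains a reserve, so it lies
on such a path. At the first meeting of $j\in J_{0}$ with label $n$, we have
$B_{j}=\{j\}\neq B$. So line 3 is executed, and the start vertex of $j$ is
adjacent to the path of $j$.

Within the round, lists grow only in meetings where line 3 is executed, and that
step lies on the paths of all copies in the meeting. By induction, if a copy $i$
belongs to $B_{j}$, then the paths of $i$ and $j$ are in the same component. Some
list becomes $V$, so the graph is connected.

Each execution of line 3 is followed by the growth of a list. So line 3 is
executed at most $m_{0}(r+m_{0}-1)$ times with label $n$. Line 4 contributes $r$
steps. Start vertices have degree one, so a simple path in the graph has at most
\[
m_{0}(r+m_{0}-1)+r+1\leq N^{2}
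\]
edges. This is Assumption \ref{assu:K}.
\end{proof}

\subsection{The order of the rate is optimal}

Let $r=2$, $m=1$, $g=\frac{1}{2}\|\cdot\|^{2}$ and $z^{0}=0$, and let $h_{1}$ and
$h_{2}$ be the indicator functions of closed convex sets $C_{1}$ and $C_{2}$. Call
a method \emph{linear} if its output, and each point that it projects onto $C_{1}$
or $C_{2}$, lies in the span of the projections computed earlier. The span of the
empty set is $\{0\}$, and the coefficients may be chosen in any way. The next
result uses the usual chain construction for lower bounds \cite{Nes04}.

\begin{prop}\label{prop:lower}
(Lower bound) Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing
with $\omega(0)=0$, and let $M\geq1$ be an integer. There are intersecting affine
subspaces $C_{1},C_{2}\subset\R^{2M}$ with $\Psi\leq\omega$ such that the output
$x$ of every linear method using at most $M$ projections satisfies
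\[
\|x-x^{*}\|^{2}\geq\omega\Big(\frac{1}{24M^{2}}\Big).
\]
\end{prop}

\begin{proof}
Let $d=2M$ and $t_{0}=1/(24M^{2})$, and choose $\gamma\geq0$ with
$M\gamma^{2}=\omega(t_{0})$. Let $e_{1},\dots,e_{d}$ be the standard basis. Put
$f_{1}=e_{1}$ and $f_{l}=e_{l}-e_{l-1}$ for $2\leq l\leq d$. Consider the
equations $\ip{f_{1}}{x}=\gamma$ and $\ip{f_{l}}{x}=0$ for $2\leq l\leq d$. Those
with $l$ odd define $C_{1}$, and those with $l$ even define $C_{2}$. Then
$x^{*}=\gamma(1,\dots,1)$ and $\alpha=M\gamma^{2}=\omega(t_{0})$.

Each projection averages disjoint pairs of neighboring coordinates, and
$P_{C_{1}}$ also sets the first coordinate to $\gamma$. So each maps
$\mathrm{span}\{e_{1},\dots,e_{l}\}$ into $\mathrm{span}\{e_{1},\dots,e_{l+1}\}$
for $0\leq l<d$. The last $M$ coordinates of the output therefore vanish, and
$\|x-x^{*}\|^{2}\geq M\gamma^{2}=\omega(t_{0})$.

It remains to bound $\Psi$. Since $x^{*}=\gamma\sum_{l=1}^{d}(d-l+1)f_{l}$, the
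vectors
\[
z_{1}^{*}=-\gamma\sum_{l\text{ odd}}(d-l+1)f_{l},\qquad
z_{2}^{*}=-\gamma\sum_{l\text{ even}}(d-l+1)f_{l},\qquad z_{3}^{*}=x^{*}
\]
form a point of $Z$. We have $z_{i}^{*}\in\partial h_{i}(x^{*})$ for each $i$, so
$D(z^{*})=-\alpha$. The $f_{l}$ of equal parity are orthogonal and satisfy
$\|f_{l}\|^{2}\leq2$. Hence $\|z^{*}\|^{2}\leq3\gamma^{2}d^{3}=\alpha/t_{0}$.
Also $D(0)=0$. Taking $u=0$ and $u=z^{*}$ in \eqref{eq:Psi} gives
\[
\Psi(t)\leq\omega(t_{0})\min\{1,t/t_{0}\}\leq\omega(t),
\]
where the last step uses the monotonicity and concavity of $\omega$.
\end{proof}

In this setting, Algorithm \ref{alg:main} with one projection onto each set per
round is a linear method with $M=2n$, $N=3$ and $K=2$. Thus $L=54$. Whenever
$\Psi\leq\omega$, the bound \eqref{eq:rate} gives
\[
\|x_{3}^{n}-x^{*}\|^{2}\leq2\,\omega(432/M^{2}).
\]
By concavity, this is within an absolute constant factor of Proposition
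\ref{prop:lower}. The comparison holds for every such $\omega$, including those
for which $\Psi\leq\omega$ does not imply that a dual minimizer exists.

\begin{thebibliography}{KSRRG21}

\bibitem[BAG21]{BAG21} M. Bianchi, W. Ananduta and S. Grammatico, \emph{The
distributed dual ascent algorithm is robust to asynchrony}, arXiv:2105.01372,
2021.

\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for finding
projections onto the intersection of convex sets in Hilbert spaces}, Advances in
Order Restricted Statistical Inference, Lecture Notes in Statistics 37, Springer,
1986, 28--47.

\bibitem[BL00]{BL00} H.H. Bauschke and A.S. Lewis, \emph{Dykstra's algorithm with
Bregman projections: a convergence proof}, Optimization 48 (2000), 409--427.

\bibitem[BT09]{BT09} A. Beck and M. Teboulle, \emph{A fast iterative
shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging
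Sci. 2 (2009), 183--202.

\bibitem[BT13]{BT13} A. Beck and L. Tetruashvili, \emph{On the convergence of
block coordinate descent type methods}, SIAM J. Optim. 23 (2013), 2037--2060.

\bibitem[CP15]{CP15} A. Chambolle and T. Pock, \emph{A remark on accelerated block
coordinate descent for computing the proximity operators of a sum of convex
functions}, SMAI J. Comput. Math. 1 (2015), 29--54.

\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted least
squares regression}, J. Amer. Statist. Assoc. 78 (1983), 837--842.

\bibitem[FR15]{FR15} O. Fercoq and P. Richt\'{a}rik, \emph{Accelerated, parallel,
and proximal coordinate descent}, SIAM J. Optim. 25 (2015), 1997--2023.

\bibitem[GDTG21]{GDTG21} S. Guminov, P. Dvurechensky, N. Tupitsa and A. Gasnikov,
\emph{On a combination of alternating minimization and Nesterov's momentum}, Proc.
ICML, 2021.

\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection algorithm
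via duality}, Metrika 36 (1989), 29--54.

\bibitem[Han88]{Han88} S.-P. Han, \emph{A successive projection method}, Math.
Programming 40 (1988), 1--14.

\bibitem[HD97]{HD97} H. Hundal and F. Deutsch, \emph{Two generalizations of
Dykstra's cyclic projections algorithm}, Math. Programming 77 (1997), 335--355.

\bibitem[KBGF24]{KBGF24} D. Kovalev, E. Borodich, A. Gasnikov and D. Feoktistov,
\emph{Lower bounds and optimal algorithms for non-smooth convex decentralized
optimization over time-varying networks}, Proc. NeurIPS, 2024.

\bibitem[KSRRG21]{KSRRG21} D. Kovalev, E. Shulgin, P. Richt\'{a}rik, A. Rogozin
and A. Gasnikov, \emph{ADOM: accelerated decentralized optimization method for
time-varying networks}, Proc. ICML, 2021.

\bibitem[LSD23]{LSD23} C.Y. Lin, C. Song and J. Diakonikolas, \emph{Accelerated
cyclic coordinate dual averaging with extrapolation for composite convex
optimization}, Proc. ICML, 2023.

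\bibitem[LY87]{LY87} T.H. Lai and T.H. Yang, \emph{On distributed snapshots},
Inform. Process. Lett. 25 (1987), 153--158.

\bibitem[MS13]{MS13} R.D.C. Monteiro and B.F. Svaiter, \emph{An accelerated hybrid
proximal extragradient method for convex optimization and its implications to
second-order methods}, SIAM J. Optim. 23 (2013), 1092--1125.

\bibitem[Nes04]{Nes04} Y. Nesterov, \emph{Introductory Lectures on Convex
Optimization}, Kluwer, 2004.

\bibitem[NOOT09]{NOOT09} A. Nedi\'{c}, A. Olshevsky, A. Ozdaglar and J.N.
Tsitsiklis, \emph{On distributed averaging algorithms and quantization effects},
IEEE Trans. Automat. Control 54 (2009), 2506--2517.

\bibitem[Pan17a]{Pan17a} C.H.J. Pang, \emph{A general framework for parallelizing
Dyskstra splitting}, arXiv:1709.09507, 2017.

\bibitem[Pan17b]{Pan17b} C.H.J. Pang, \emph{Dykstra splitting and an approximate
proximal point algorithm for minimizing the sum of convex functions},
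arXiv:1709.09499, 2017.

\bibitem[Pan18a]{Pan18a} C.H.J. Pang, \emph{Distributed deterministic asynchronous
algorithms in time-varying graphs through Dykstra splitting}, arXiv:1804.11223,
2018.

\bibitem[Pan18b]{Pan18b} C.H.J. Pang, \emph{Linear and sublinear convergence rates
for a subdifferentiable distributed deterministic asynchronous Dykstra's
algorithm}, arXiv:1807.00110, 2018.

\bibitem[WP23]{WP23} X. Wang and T.K. Pong, \emph{Convergence rate analysis of a
Dykstra-type projection algorithm}, arXiv:2301.03026, 2023.

\bibitem[Zal02]{Zal02} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector
Spaces}, World Scientific, 2002.

\end{thebibliography}

\end{document}
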